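# Packing with a Budget by Discounted Prices, with Applications to Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Plotkin showed that a feasible packing problem of width $\rho\ge1$, with an extra nonnegative budget constraint of unbounded width, can be solved approximately using $\tilde O(\epsilon^{-3}\rho)$ oracle calls. They deduced a deterministic $\tilde O(\epsilon^{-3}kmn)$-time approximation algorithm for routing $k$ commodities within a given budget on a network with $m$ edges and $n$ nodes.

We give a short proof of both results, with $\epsilon^{-2}$ in place of $\epsilon^{-3}$. The improved exponent was already known; our contribution is the proof. The algorithm calls the oracle a fixed number of times and averages the answers. The budget has no price of its own, and a single telescoping inequality controls both the cost and the prices of the other constraints.

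## 1 Introduction

### 1.1 The Problem

An instance of *min-cost multicommodity flow* is a network with edge capacities and nonnegative edge costs, together with $k$ commodities, each having a source, a sink and a demand. Suppose that all the demands can be routed at once, within the capacities, at cost at most $B$. An approximation algorithm must route a $(1-\epsilon)$ fraction of every demand at cost at most $(1+\epsilon)B$.

Karger and Plotkin [6] did this deterministically in $\tilde O(\epsilon^{-3}kmn)$ time, by way of a general theorem on *packing with a budget*. Grigoriadis and Khachiyan [5] improved the time to $\tilde O(\epsilon^{-2}kmn)$, and Garg and Könemann [3] gave a much simpler analysis of algorithms of this kind. Faster multicommodity flow algorithms now exist, using far heavier tools [2].

We reprove the packing theorem and the deterministic flow theorem of [6] (Theorems 2.5 and 3.2 there), and their extensions to several costs. The packing proof uses no outside result. The flow application uses only a single-commodity min-cost flow algorithm.

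### 1.2 Handling the Budget

Packing algorithms keep a price on each constraint and multiply it up as the constraint is used. Their speed depends on the *width*, the largest factor by which one oracle answer can overload a constraint. A flow that respects the capacities can exceed the budget by any factor, so the budget has unbounded width. Earlier proofs deal with this in three ways.

* **Bias the oracle.** In [6], a correction to the gradient keeps the answers from being too expensive. The proof needs a second-order Taylor estimate, a good starting point and scaling of $\epsilon$. The flow bound also needs an adaptation of Radzik's round-robin analysis [10].
* **Strengthen the oracle.** One can first solve the budget-constrained single-commodity problem [5, 6], and then call that solver from a cyclic method for bounded width, such as Radzik's or Kolmogorov's recent one [7]. There are then two nested algorithms to analyze.
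* **Shorten the step.** In [3], the budget has its own price. When an answer is too expensive, only part of it is routed and the oracle is called again for the remainder. A separate argument charges these extra calls to the growth of the budget's price. This is the simplest earlier proof we know.

We need none of these devices. Width is used only to infer a small load from a small price. We therefore give the budget no price, and add the cost itself to the sum of the other prices. Discounting those prices once per round makes this total telescope. Compared with [3], the budget's price, the variable step, the inner loop and the charging argument all disappear. What remains are the two estimates that the problem without costs already requires: an upper bound on the sum of the prices, and a lower bound on each one.

The ingredients have precedents. Averaging oracle answers under multiplicative prices follows Young [12]. The closest idea is in Young's fractional $k$-medians algorithm [13, Section 7], whose potential is a linear cost plus exponential penalties that are rescaled in every iteration. Related ideas appear in drift-plus-penalty methods [9, 11] and in dual mirror descent [1]. Bounding the prices during a round by those at its end is taken from [3]. Our observation is that a discount placed at the end of the round cancels that bound exactly, so one step handles both the budget and the round robin.

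## 2 Fractional Packing With a Budget

### 2.1 Definitions and notation

Let $P=P^1\times\dots\times P^k$ be a product of convex sets, called *blocks*. We pad points of a block with zeros, so that each $x\in P$ is a sum $x^1+\dots+x^k$ with $x^j\in P^j$. Let $A$ be a matrix with rows $a_1,\dots,a_m$, and let $\beta$ be a row vector. We are given a width bound $\rho\ge1$ such that every point $z$ of every block satisfies
$$0\le Az\le\rho,\qquad \beta z\ge0 .$$
Vector inequalities are coordinatewise. No upper bound on $\beta z$ is assumed.

The instance is *feasible* if some $x_*\in P$ has
$$Ax_*\le1,\qquad \beta x_*\le1. \tag{1}$$
As in [6], we assume feasibility and seek a point that satisfies (1) approximately. We remove this normalization at the end of the section.

Fix $0<\epsilon\le1/2$. Given a block $j$ and a row vector $y\ge0$ of prices, the *oracle* returns a point $z\in P^j$ that minimizes $(\beta+yA)z$ to within an additive $\epsilon/k$. The setting of [6, Theorem 2.5] is the case $k=1$ with an exact oracle.

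We write $|y|=\sum_i y_i$. Running times count arithmetic operations, and $\tilde O$ hides factors polylogarithmic in $1/\epsilon$ and in the numbers of constraints, blocks and nodes.

### 2.2 Algorithm

Set
$$H=\frac1\epsilon\ln\frac{2m}{\epsilon},\qquad T=\left\lceil\frac{\rho H}{\epsilon}\right\rceil,\qquad \eta=\frac HT .$$
Thus $H\ge1/\epsilon$ and $\eta\le\eta\rho\le\epsilon$.

> Start with $y_i=1/m$ for all $i$, and perform the following round $T$ times.
>
> 1. For $j=1,\dots,k$: get $z\in P^j$ from the oracle at the current prices, and multiply each $y_i$ by $1+\eta\,a_iz$.
> 2. Discount: multiply $y$ by $1-\eta$.
>
> Return $\bar x$, the sum of all the answers divided by $T$.

Each block contributes $T$ answers, so $\bar x\in P$ by convexity.

### 2.3 Analysis

We follow the potential
$$\Phi=|y|+\eta\sum_z\beta z,$$
where the sum is over the answers received so far. Both terms are nonnegative, and initially $\Phi=1$. The first lemma makes no use of the width.

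**Lemma 2.1** *On a feasible instance, each round increases $\Phi$ by at most $(1+\epsilon)\eta$.*

**Proof:** Let $y^+$ be the prices just before the round's discount. Prices only rise during Step 1, so every call in the round is made at prices $y\le y^+$. The answer $z$ for block $j$ increases $\Phi$ by exactly $\eta(\beta+yA)z$. Comparing $z$ with $x_*^j$ and using $Ax_*^j\ge0$, we get
$$(\beta+yA)z\;\le\;(\beta+y^+A)\,x_*^j+\epsilon/k .$$
Summing over $j$ and applying (1), we see that Step 1 adds at most $\eta(1+|y^+|+\epsilon)$ to $\Phi$. Step 2 subtracts exactly $\eta|y^+|$. ∎

Since $\eta T=H$ and $1\le\epsilon H$, at the end of every round we have
$$\Phi\le 1+(1+\epsilon)H\le(1+2\epsilon)H\le 2H. \tag{2}$$
At termination $\Phi=|y|+H\beta\bar x$. Hence $\beta\bar x\le1+2\epsilon$, which settles the budget. Also $|y|\le2H$, and this settles the other constraints.

**Lemma 2.2** *If every answer satisfies $Az\le\rho$ and the final prices satisfy $|y|\le2H$, then $A\bar x\le1+7\epsilon$.*

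**Proof:** The final price of row $i$ is given by $my_i=(1-\eta)^T\prod_z(1+\eta a_iz)$. Here $0\le\eta a_iz\le\epsilon$ and $\sum_z\eta a_iz=Ha_i\bar x$. The inequality $\ln(1+s)\ge s/(1+s)$, valid for $s>-1$, yields
$$\ln(my_i)\;\ge\;\frac{H\,a_i\bar x}{1+\epsilon}-\frac{H}{1-\epsilon}.$$
On the other hand,
$$\ln(my_i)\le\ln(2mH)=\epsilon H+\ln(\epsilon H)\le2\epsilon H.$$
Therefore $a_i\bar x\le(1+\epsilon)\big(2\epsilon+\frac1{1-\epsilon}\big)\le(1+\epsilon)(1+4\epsilon)\le1+7\epsilon$. ∎

We have proved the main theorem.

**Theorem 2.3** *On a feasible instance as in Section 2.1, the algorithm finds $\bar x\in P$ with $A\bar x\le1+7\epsilon$ and $\beta\bar x\le1+2\epsilon$, using $O(\rho\,\epsilon^{-2}\log(m/\epsilon))$ oracle calls per block.*

Taking $k=1$ and replacing $\epsilon$ by $\epsilon/7$ gives Theorem 2.5 of [6], with a factor $1/\epsilon$ to spare and with no starting point required.

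For later use, note that (2) bounds the prices inside a round as well. On a feasible instance, at all times,
$$|y|\le|y^+|\le\frac{2H}{1-\eta}\le4H. \tag{3}$$

**Removing the normalization.** Let $\lambda(x)=\max(\beta x,\max_ia_ix)$. Suppose that its minimum $\lambda^*$ over $P$ is unknown and that the oracle is exact. The usual search then applies. One call per block at prices $(1,\dots,1)$ gives $x_0$ with $\lambda^*\le\lambda(x_0)\le(m+1)\lambda^*$, and we are done if $\lambda(x_0)=0$.

Otherwise, test a guess $g$ by running the algorithm on $A/g$ and $\beta/g$, and accept if $\lambda(\bar x)\le(1+7\epsilon)g$. Every $g\ge\lambda^*$ is accepted, and every accepted $g$ is at least $\lambda^*/5$. Halve $g$, starting from $\lambda(x_0)$, until it is rejected. Then bisect until an accepted and a rejected guess are within a factor $1+\epsilon$. This finds a point with $\lambda\le(1+O(\epsilon))\lambda^*$ after $O(\log(m/\epsilon))$ runs, each of width $O(1+\rho/\lambda^*)$.

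## 3 Applications

### 3.1 Min-cost multicommodity flow

Let edge $e$ have capacity $u_e>0$ and cost $c_e\ge0$, and let commodity $j$ have demand $d_j>0$. Let $B>0$ be the budget. Take $P^j$ to be the set of flows that route commodity $j$ alone within the capacities, and put
$$a_ex=\sum_j x^j_e/u_e,\qquad \beta x=\sum_{j,e}\beta_ex^j_e,\quad\text{where }\beta_e=c_e/B .$$
Then $\rho=1$. (An undirected edge becomes two opposite arcs sharing a row, which gives $\rho=2$.) The oracle is a single-commodity min-cost flow computation with edge lengths
$$\ell_e=\beta_e+y_e/u_e .$$
By Theorem 2.3, $O(k\epsilon^{-2}\log(m/\epsilon))$ such computations suffice.

It remains to bound the time for one call. The deterministic algorithm of Goldberg and Tarjan [4] finds a min-cost flow in $O(mn\log n\log(nC))$ time, for arbitrary capacities and integer lengths at most $C$. We make $C$ polynomial by routine pruning and rounding (compare [8]).

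Call $e$ *useless* for commodity $j$ if $\min(u_e,1/\beta_e)<\epsilon d_j/m$, where $1/0=\infty$. A solution of (1) sends less than $\epsilon d_j/m$ of commodity $j$ through each such edge. Decompose that commodity's flow, and discard the cycles and the paths through useless edges. At least $(1-\epsilon)d_j$ units remain. So the instance stays feasible if we redefine $P^j$ as the set of flows $z$ of value $(1-\epsilon)d_j$ that avoid useless edges and satisfy $0\le z_e\le\min(u_e,d_j)$.

On the remaining edges, (3) gives $\ell_e\le(1+4H)m/(\epsilon d_j)$. Round each length up to a multiple of $\delta=\epsilon/(kmd_j)$. This raises the length of any $z\in P^j$ by at most $\epsilon/k$, so a minimizer for the rounded lengths is a valid oracle answer. In units of $\delta$, the rounded lengths are integers of size $O(Hkm^2/\epsilon^2)$. Each call therefore takes $\tilde O(mn)$ time.

If some $P^j$ is empty, or (3) fails, or the output violates the bounds of Theorem 2.3, we stop and report infeasibility. Otherwise $\bar x/(1+7\epsilon)$ respects the capacities and the budget, and it routes a fraction $(1-\epsilon)/(1+7\epsilon)\ge1-8\epsilon$ of every demand. Replacing $\epsilon$ by $\epsilon/8$, we obtain Theorem 3.2 of [6] in the following stronger form.

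**Theorem 3.1** *Given nonnegative costs and a budget $B>0$, a deterministic $\tilde O(\epsilon^{-2}kmn)$-time algorithm either routes a $(1-\epsilon)$ fraction of every demand within the capacities at cost at most $B$, or correctly reports that the full demands cannot be so routed.*

When no budget is given, we bisect on $B$, as in [6]. Suppose that the demands are routable and the data are integers at most $U$, so that the minimum cost $B^*$ is at most $mU^2$. First try $B=\epsilon$. If a flow is returned, its paths of positive cost carry at most $\epsilon$ units in all. Keeping only its zero-cost paths then routes a $(1-2\epsilon)$ fraction of every demand at no cost.

Otherwise, bisect over the budgets $\epsilon(1+\epsilon)^t$ to find a rejected one whose successor yields a flow. That flow costs at most $(1+\epsilon)B^*$. The search takes $O(\log(\epsilon^{-1}\log(mU/\epsilon)))$ runs.

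### 3.2 Several Costs

Return to the setting of Section 2.1, but with $q$ budget rows $\beta^{(1)},\dots,\beta^{(q)}$, each nonnegative on every block. Feasibility now means that $Ax_*\le1$ and $\beta^{(r)}x_*\le1$ for all $r$. Following [6], let $\beta$ be the average of the budget rows. Append all $q$ rows to $A$, forming a matrix $A'$, and define $H$ using $m+q$ in place of $m$. The new rows may have unbounded width, but the algorithm never sees large values in them.

**Lemma 3.2** *If the instance is feasible and the algorithm is run on $A'$ and $\beta$ with any width parameter at least $1$, then every answer satisfies $\beta^{(r)}z\le5qH$ for all $r$.*

**Proof:** Lemma 2.1 and inequalities (2) and (3) hold regardless of the true width. So an answer $z$ for block $j$ satisfies
$$\beta^{(r)}z/q\le\beta z\le(\beta+yA')z\le(\beta+yA')x_*^j+\epsilon\le1+4H+\epsilon\le5H. \qquad ∎$$

Since $H$ does not depend on the width parameter, we may set that parameter to $\rho+5qH$. Lemma 2.2 then applies to every row of $A'$, which proves the following.

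**Theorem 3.3** *A feasible packing instance of width $\rho$ with $q$ additional nonnegative budget rows can be solved, with all constraints met to within a factor $1+7\epsilon$, using $\tilde O(\epsilon^{-2}(\rho+q/\epsilon))$ oracle calls per block.*

The *two-cost flow* problem is the case in which $k=1$, $q=2$, $A$ is empty, and $P$ is the set of flows that meet the demand within the capacities. It is thus solved approximately by $\tilde O(\epsilon^{-3})$ min-cost flow computations.

The pruning and rounding of Section 3.1 also apply to the averaged row $\beta$. Since $\beta_e^{(r)}\le q\beta_e$, the bound on the lengths grows by at most a factor $q$. Hence Theorem 3.1 holds for any constant number of simultaneous budgets, with running time $\tilde O(\epsilon^{-3}kmn)$.

### 3.3 Per-Commodity Costs

Finally, let commodity $j$ pay its own cost $c^j_e\ge0$ on edge $e$. Section 3.1 prunes edges and computes lengths for one commodity at a time. Its argument is therefore unchanged if we read $\beta_e$ as $c_e^j/B$ when treating block $j$.

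**Theorem 3.4** *Theorem 3.1 holds, with the same $\tilde O(\epsilon^{-2}kmn)$ running time, when each commodity has its own nonnegative edge costs.*
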